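\documentclass[a4paper,11pt,leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\RR{\mathbb R}
\def\E{\mathbf E}
\def\Pb{\mathbf P}
\def\Var{\operatorname{Var}}
\def\re{\operatorname{Re}}
\def\one{\mathbf 1}

\title{Minimax estimation of the linear functional on sparsity classes\\ under arbitrary noise densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of the coordinates of an $s$-sparse vector in $\RR^d$, observed in Gaussian noise, is known to have minimax risk of order $\sigma^2s^2\log(1+d/s^2)$. We remove the Gaussian assumption. For independent errors with arbitrary densities of finite variance, possibly all different, we characterize the risk up to an absolute constant. For a large family of unimodal laws, which contains all Gaussian scale mixtures, the risk is of the order of the expected sum of the $s^2$ largest squared errors. One estimator, which uses no information on the noise, attains this rate for all symmetric laws in the family. It also attains the exact asymptotic constant for symmetric unimodal noise that is ordinary smooth and has rapidly varying tails. For bounded noise, the rate depends on the zeros of the characteristic function. Under regularity conditions, it is $\min(s^2,d)$ if some zero is not real, and $\min(s^{2-1/m},d)$ if all zeros are real and $m$ is their largest multiplicity.
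\end{abstract}

\section{Introduction}

We observe
\begin{equation}\label{model}
y_i=\theta_i+\xi_i,\qquad i=1,\dots,d.
\end{equation}
The errors $\xi_i$ are independent, have Lebesgue densities $f_i$, and satisfy $\E\xi_i^2<\infty$. The unknown vector $\theta$ lies in the set $B_0(s)$ of vectors with at most $s$ non-zero coordinates, where $1\le s\le d$. The quantity of interest is
$$
L(\theta)=\sum_{i=1}^d\theta_i ,
$$
and its minimax risk is
$$
R^*(s,d)=\inf_{\hat T}\sup_{\theta\in B_0(s)}\E_\theta\big(\hat T-L(\theta)\big)^2 .
$$
The estimators in this infimum may depend on $f_1,\dots,f_d$. Since the $f_i$ need not be equal, the setting includes every functional $\sum_i a_i\theta_i$: one drops the coordinates with $a_i=0$ and multiplies the other observations by $a_i$. The notation $a\asymp b$ means that $a/b$ is bounded above and below by positive constants not depending on $s$ and $d$.

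\smallskip

On convex classes, the minimax theory of linear functionals goes back to \cite{IH,DL}. The class $B_0(s)$ was considered by Cai and Low \cite{CL}. For i.i.d.\ $\mathcal N(0,\sigma^2)$ errors, Collier, Comminges and Tsybakov \cite[Theorem 1]{CCT} proved that
\begin{equation}\label{cct}
R^*(s,d)\asymp\sigma^2s^2\log(1+d/s^2)
\end{equation}
for all $s$ and $d$. Adaptation to $s$ was settled in \cite{CCTV}. Non-Gaussian noise is treated in \cite{CCNT}, but for estimation of $\theta$, of its norm and of the noise level. The work closest to ours is that of Xie and Huang \cite{XH}. They extend \eqref{cct} to arbitrary weights $a_i$ and to the worst case over symmetric noise with a prescribed sub-Weibull tail bound, and they also discuss asymmetric noise and unknown variance. Their threshold is tuned to the tail bound, and their lower bound for symmetric noise is proved at a generalized Gaussian law. These results do not cover polynomial tails, and they do not identify the risk for a general given law.

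\smallskip

We study $R^*(s,d)$ for each individual choice of $f_1,\dots,f_d$. Section~\ref{s:uni} shows that \eqref{cct} is a special case of the formula
\begin{equation}\label{formula}
R^*(s,d)\asymp\E\max_{|S|\le s^2}\sum_{i\in S}\xi_i^2 .
\end{equation}
This formula holds for light and heavy tails alike, and for symmetric noise it is attained without knowledge of the $f_i$. Section~\ref{s:exact} gives conditions under which the ratio of the two sides tends to one. Section~\ref{s:all} characterizes the risk with no further assumption on the $f_i$. Section~\ref{s:bdd} deals with bounded noise. There, under a mild shape condition, \eqref{formula} holds if and only if the characteristic function has a non-real zero, and otherwise new polynomial rates appear.

\section{Minimax estimation under unimodal noise}\label{s:uni}

For $x\in\RR^d$, let $|x|_{(1)}\ge|x|_{(2)}\ge\dots$ be the ordered absolute values of its coordinates, with $|x|_{(j)}=0$ for $j>d$. We use soft thresholding at an order statistic:
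$$
\hat L=\sum_{i=1}^d\operatorname{sign}(y_i)\,(|y_i|-\hat\tau)_+,\qquad \hat\tau=|y|_{(s^2+s)} .
$$
Its risk will be compared with
$$
\psi(s,d)=\E\sum_{j=1}^{s^2}|\xi|_{(j)}^2 .
$$
Let $0<\kappa<1$ and $A<\infty$. A density $f$ satisfies \emph{condition} $D(\kappa,A)$ if it is non-decreasing on $(-\infty,0)$, non-increasing on $(0,\infty)$, and, with the convention $0/0=0$,
\begin{equation}\label{D}
\int\frac{f^2((1-\kappa)x)}{f(x)}\,dx\le A .
\end{equation}
In words, a slightly dilated copy of the noise is at finite chi-square distance from the noise.

\begin{theorem}\label{t1}
Let $1\le s\le d$. For all densities $f_i$ we have $R^*(s,d)\le56\,\psi(s,d)$. If the $f_i$ are even, then
\begin{equation}\label{t1u}
\sup_{\theta\in B_0(s)}\E_\theta(\hat L-L(\theta))^2\le14\,\psi(s,d).
\end{equation}
If all the $f_i$, even or not, satisfy $D(\kappa,A)$, then
\begin{equation}\label{t1l}
R^*(s,d)\ge c\,\psi(s,d),
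\end{equation}
where $c>0$ depends only on $\kappa$ and $A$.
\end{theorem}

All lower bounds of this paper are proved in Section~\ref{s:lower}, and all upper bounds in Section~\ref{s:upper}.

For a centered Gaussian density and $\kappa=1/4$, the integral in \eqref{D} equals $\sqrt8$. This integral is convex in $f$, so every Gaussian scale mixture satisfies $D(1/4,3)$. Hence \eqref{formula} holds with \emph{absolute} constants whenever each $\xi_i$ is such a mixture. Examples are the Gaussian, contaminated Gaussian, Laplace, logistic and Student laws, with arbitrary scales. The condition also holds for densities proportional to $e^{-|x|^\alpha}$, for any $\alpha>0$, if $2(1-\kappa)^\alpha>1$.

For i.i.d.\ errors and $k=\min(s^2,d)$, the usual estimates for order statistics turn Theorem~\ref{t1} into
$$
R^*(s,d)\asymp\begin{cases}
k\log^{2/\alpha}(ed/k)&\text{if } f(x)\propto e^{-|x|^\alpha},\ \alpha>0,\\
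k\,(d/k)^{2/\alpha}&\text{for Student noise with $\alpha>2$ degrees of freedom.}
\end{cases}
$$
The first line with $\alpha=2$ is \eqref{cct}.

\section{Exact asymptotics of the risk}\label{s:exact}

Assume now that the errors have a common density $f$. Set $\bar F(x)=\Pb(|\xi_1|>x)$ and $\hat f(\omega)=\E e^{i\omega\xi_1}$. We require rapidly varying tails,
\begin{equation}\label{rapid}
\bar F(x)>0\ \text{ for all }x,\qquad \lim_{x\to\infty}\bar F(\lambda x)/\bar F(x)=0\ \text{ for all }\lambda>1,
\end{equation}
and ordinary smoothness, a condition familiar from deconvolution \cite{Fan}:
\begin{equation}\label{os}
|\hat f(\omega)|\ge c(1+|\omega|)^{-p}\quad\text{for some $c,p>0$ and all }\omega\in\RR .
\end{equation}
Under these conditions $\hat L$ loses nothing, even in the constant, against estimators that know $f$.

\begin{theorem}\label{t2}
Let $f$ be even and unimodal and satisfy \eqref{rapid} and \eqref{os}. Define $\tau$ by $\bar F(\tau)=s^2/d$. Along any sequence of pairs $(s,d)$ with $d/s^2\to\infty$,
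$$
R^*(s,d)\ \sim\ \sup_{\theta\in B_0(s)}\E_\theta(\hat L-L(\theta))^2\ \sim\ \psi(s,d)\ \sim\ s^2\tau^2 .
$$
\end{theorem}

The sparsity $s$ may stay bounded here, and \eqref{D} is not needed. If $f(x)\propto e^{-|x|^\alpha}$ with $0<\alpha<2$, then $\hat f$ is a multiple of a symmetric stable density, so \eqref{os} holds and
$$
R^*(s,d)\sim s^2\log^{2/\alpha}(d/s^2).
$$
The standard normal density $\varphi$ violates \eqref{os}, and we make no claim about its exact constant. The theorem does apply to $(1-\epsilon)\varphi(x)+\frac{3\epsilon}2(1-|x|)_+^2$ for every $0<\epsilon<1$, since the Fourier transform of the second term is $6\epsilon(\omega-\sin\omega)/\omega^3$. For these densities $R^*(s,d)\sim2s^2\log(d/s^2)$.

\section{Minimax estimation under arbitrary noise densities}\label{s:all}

We return to general $f_1,\dots,f_d$ and consider additive estimators $\sum_ig_i(y_i)$. For Borel functions $g_i$ such that $\E g_i^2(t+\xi_i)<\infty$ for all $t$, put
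$$
b_i(t)=\E g_i(t+\xi_i)-t,\qquad v_i(t)=\Var g_i(t+\xi_i).
$$
Define
\begin{equation}\label{phi}
\phi(s,d)=\inf_{g_1,\dots,g_d}\ \sup_{\theta\in B_0(s)}\Big\{\Big(\sum_{i=1}^d|b_i(\theta_i)|\Big)^2+\sum_{i=1}^dv_i(\theta_i)\Big\},
\end{equation}
where the infimum is restricted to functions with $b_i(0)=0$.

\begin{theorem}\label{t3}
For all densities $f_1,\dots,f_d$ with finite variances and all $1\le s\le d$,
$$
2^{-10}\phi(s,d)\le R^*(s,d)\le\phi(s,d).
$$
\end{theorem}

For i.i.d.\ errors, convexity and symmetry allow us to take all $g_i$ equal in \eqref{phi}. The supremum then lies between the maximum and the sum of the three terms in
\begin{equation}\label{phibar}
\bar\phi(s,d)=\inf_{g:\ b(0)=0}\Big\{s^2\sup_tb^2(t)+s\sup_tv(t)+d\,v(0)\Big\}.
\end{equation}
So $\bar\phi/3\le\phi\le\bar\phi$. Thus, for every density, the minimax rate is the value of a convex problem in one function of one real variable.

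Near-optimality of additive estimators over convex models is a classical theme \cite{DL,JN}. Polyanskiy and Wu \cite{PW} prove a result of this kind, by duality, for a deterministic vector of parameters observed through a common channel. Their lower bound has a remainder involving the largest variance of the summand under the admissible priors, which is infinite for $B_0(s)$. We also use duality, but we extract the functions $g_i$ from a given estimator by H\'ajek's projection \cite{Hajek}. This leaves no remainder and permits unequal $f_i$.

\section{Minimax estimation under bounded noise}\label{s:bdd}

For bounded i.i.d.\ errors, $\psi(s,d)\asymp\min(s^2,d)$, and \eqref{D} fails. The rate can then be much smaller than $\psi$. If the noise is uniform on $[-1,1]$, rounding each $y_i$ to the nearest even integer gives an unbiased estimator of $\theta_i$. Its variance is at most one, and is zero when $\theta_i=0$. Hence $R^*(s,d)\le s$ for all $d$. The next theorem explains this example through the zeros of the entire function $\hat f$.

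\begin{theorem}\label{t4}
Let the errors have a common density $f$, and let $[-1,1]$ be the smallest closed interval that carries it. Assume that $f$ is unimodal or bounded away from zero on $(-1,1)$. The following holds, with constants depending only on $f$.
\begin{itemize}
\item[(i)] If $\hat f$ has a non-real zero, then $R^*(s,d)\asymp\min(s^2,d)$.
\item[(ii)] If all zeros of $\hat f$ are real, then $\sup_{d\ge s}R^*(s,d)=o(s^2)$ as $s\to\infty$.
\item[(iii)] Suppose that all zeros of $\hat f$ are real and that $f$ is even, positive and Lipschitz on $[-1,1]$. Then the largest multiplicity $m$ of a zero is finite, and
$$
R^*(s,d)\asymp\min\big(s^{2-1/m},d\big).
$$
\end{itemize}
\end{theorem}

Each of the rates in (i) and (iii) occurs arbitrarily close to the uniform law. The density proportional to $e^{\epsilon x}$ on $[-1,1]$ falls under (i) for every $\epsilon\ne0$. For (iii), fix $m$ and consider
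$$
\hat f(\omega)=\frac{\sin\omega}{\omega}\prod_{j=n+1}^{n+m-1}\frac{1-\omega^2/(\pi n)^2}{1-\omega^2/(\pi j)^2}.
$$
Its zeros are real. Those at $\pm\pi n$ have multiplicity $m$, and the others are simple. By the Paley--Wiener theorem, it is the Fourier transform of the function $\frac12+\sum_{j=n+1}^{n+m-1}\hat f(\pi j)\cos(\pi jx)$ on $[-1,1]$. The coefficients $\hat f(\pi j)$ are $O(1/n)$, so this function is a positive density for large $n$.

Multiplicities of the zeros of $\hat f$ are known to affect rates in density deconvolution, where Laplace transforms are also used to construct estimators \cite{BG}. The alternative between (i) and (ii) parallels the one between non-minimum phase and minimum phase systems in tracking problems \cite{QD}. For densities outside the scope of Theorems~\ref{t1}, \ref{t2} and \ref{t4}(i),(iii), the rate is still given by Theorem~\ref{t3}, but we do not have a closed form for it.

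\section{Proofs of the lower bounds}\label{s:lower}

\subsection{General tools}

We use the following minimax theorem \cite{KyFan}. Let $X$ be a compact convex subset of a Hausdorff topological vector space, and let $Y$ be a convex set. If $\Gamma:X\times Y\to\RR$ is convex and lower semicontinuous in $x$ and affine in $y$, then $\min_x\sup_y\Gamma=\sup_y\min_x\Gamma$.

We also use H\'ajek's inequality. If $T$ is a square integrable function of independent variables $y_1,\dots,y_d$, then, by orthogonality,
\begin{equation}\label{hajek}
\sum_{i=1}^d\Var\big(\E[T\mid y_i]\big)\le\Var T .
\end{equation}
Condition \eqref{D} enters only through the next lemma, which is proved in the Appendix.

\begin{lemma}\label{l1}
Let $\xi$ have a density satisfying $D(\kappa,A)$, and let $G(t)=\E|g(t+\xi)|$. Then
$$
\E G^2(\kappa\xi)\le A_1^2\,\E g^2(\xi),\qquad A_1=\kappa^{-1/2}+A^{1/2}.
$$
\end{lemma}

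\subsection{Proof of the lower bound in Theorem~\ref{t3}}

Let $\hat T$ have risk at most $r^2$ on $B_0(s)$, where $0<r<\infty$. We show that $\phi(s,d)\le2^{10}r^2$. For $\theta\in B_0(s)$ set
$$
B(\theta)=\E_\theta\hat T-L(\theta),\qquad V_i(\theta)=\Var_\theta\big(\E_\theta[\hat T\mid y_i]\big).
$$
Then $|B(\theta)|\le r$, and $\sum_iV_i(\theta)\le r^2$ by \eqref{hajek}.

\smallskip
\emph{Step 1: reduction to a fixed prior.} Let $\mathcal G_i$ be the set of functions $g_i$, defined up to Lebesgue null sets, such that $\E(g_i(t+\xi_i)-t)^2\le r^2$ for all $t\in\RR$. We regard it as a subset of the Hilbert space $L^2(\varphi*f_i)$, whose weight is positive everywhere. It is convex, and it is bounded, as one sees by integrating the constraint against $\varphi(t)\,dt$. By Fatou's lemma it is closed. Hence it is weakly compact.

A norm-convergent sequence in $\mathcal G_i$ has a subsequence converging almost everywhere, and it is bounded in $L^2(f_i(\cdot-t))$ for each $t$. It follows that, on $\mathcal G_i$, the affine functional $b_i(t)$ is norm continuous and the convex functional $v_i(t)$ is norm lower semicontinuous. Therefore, for $\theta\in B_0(s)$ and $\varepsilon\in\{-1,1\}^d$,
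$$
\Gamma(g;\theta,\varepsilon)=r\sum_i\varepsilon_i\big(b_i(\theta_i)-b_i(0)\big)+\sum_iv_i(\theta_i)
$$
is convex and weakly lower semicontinuous in $g\in\mathcal G=\prod_i\mathcal G_i$.

We claim that for each finitely supported law $\pi$ of $(\theta,\varepsilon)$ there is $g\in\mathcal G$ with
\begin{equation}\label{claim}
\E_\pi\Gamma(g;\theta,\varepsilon)\le32r^2 .
\end{equation}
Given the claim, the minimax theorem provides a single $g$ with $\Gamma(g;\theta,\varepsilon)\le32r^2$ for all $\theta$ and $\varepsilon$. After subtracting the constant $b_i(0)$ from $g_i$, this reads
$$
r\sum_i|b_i(\theta_i)|+\sum_iv_i(\theta_i)\le32r^2\qquad\text{for all }\theta\in B_0(s).
$$
In particular $\sum_i|b_i(\theta_i)|\le32r$, so the expression in braces in \eqref{phi} is at most $32\cdot32r^2$. It remains to prove \eqref{claim}.

\smallskip
\emph{Step 2: a path of product priors.} Define measures on $\RR\setminus\{0\}$ by
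$$
\mu_i(\cdot)=\pi(\theta_i\in\cdot),\qquad \rho_i(\cdot)=\E_\pi\big[\varepsilon_i\one\{\theta_i\in\cdot\}\big],
$$
and let $q_i$ be the total mass of $\mu_i$. Then $|\rho_i|\le\mu_i$, $q_i\le1$ and $\sum_iq_i\le s$. Let $\bar\rho_i$ be $\rho_i$ minus its total mass placed at $0$, so that $\bar\rho_i(\RR)=0$ and $|\bar\rho_i|\le\mu_i+q_i\delta_0$.

Take independent Bernoulli variables $I_i$ with means $q_i/2$, and put $N=\sum_iI_i$ and $N_{-i}=N-I_i$. By Markov's inequality, $w_i=\Pb(N_{-i}<s)\ge1/2$. For $z\in[-1,1]$, let $Q_z$ be the following law of independent pairs $(I_i,\theta_i)$. On $\{I_i=0\}$ we set $\theta_i=0$, and
$$
Q_z(I_i=1,\ \theta_i\in\cdot)=\frac14\Big(\mu_i+q_i\delta_0+\frac{z}{4w_i}\bar\rho_i\Big).
$$
The right-hand side has mass $q_i/2$ and dominates $\mu_i/8$. So the law of $(I_i)$ does not depend on $z$. Moreover, the law of $\theta_i$ under $Q_z$ dominates $\mu_i/8+\delta_0/2$, and hence one eighth of its law under $\pi$.

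The polynomial $\Phi(z)=\E_{Q_z}[B(\theta)\one\{N\le s\}]$ satisfies $|\Phi|\le r$ on $[-1,1]$. By the mean value theorem there is $z$ with $\Phi'(z)\le r$. We fix this $z$.

\smallskip
\emph{Step 3: projection.} Let $\theta_{-i}=(\theta_j)_{j\ne i}$ have fewer than $s$ non-zero coordinates. For almost every $x$, define
$$
h_i(x;\theta_{-i})=\E\,\hat T(\theta_1+\xi_1,\dots,x,\dots,\theta_d+\xi_d)-\sum_{j\ne i}\theta_j ,
$$
with $x$ in position $i$. For every value $\theta_i=t$ we have $\theta\in B_0(s)$ and
$$
h_i(y_i;\theta_{-i})-t=\E_\theta[\hat T-L(\theta)\mid y_i].
$$
Thus $h_i(\cdot;\theta_{-i})\in\mathcal G_i$, and its bias and variance at $t$ are $B(\theta)$ and $V_i(\theta)$. Put
$$
g_i=\E_{Q_z}\big[h_i(\cdot;\theta_{-i})\mid N_{-i}<s\big]\in\mathcal G_i .
$$
For this function, linearity and convexity give
$$
b_i(t)=\E_{Q_z}[B(t,\theta_{-i})\mid N_{-i}<s],\qquad v_i(t)\le\E_{Q_z}[V_i(t,\theta_{-i})\mid N_{-i}<s].
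$$

The derivative in $z$ of the law of $(I_i,\theta_i)$ is carried by $\{I_i=1\}$. On this event, $N\le s$ is equivalent to $N_{-i}<s$. Hence
$$
r\ge\Phi'(z)=\sum_i\frac1{16w_i}\int w_i\,b_i\,d\bar\rho_i=\frac1{16}\,\E_\pi\sum_i\varepsilon_i\big(b_i(\theta_i)-b_i(0)\big).
$$
Next, $N_{-i}<s$ always implies $N\le s$, so by independence
$$
r^2\ge\sum_i\E_{Q_z}\big[V_i(\theta)\one\{N_{-i}<s\}\big]\ge\sum_iw_i\,\E_{Q_z}v_i(\theta_i)\ge\frac1{16}\,\E_\pi\sum_iv_i(\theta_i).
$$
These two inequalities prove \eqref{claim}. \qed

\subsection{Proof of the lower bound \eqref{t1l} in Theorem~\ref{t1}}

Take functions $g_i$ with $b_i(0)=0$ for which the supremum in \eqref{phi} has a finite value $M$. Put $\beta_i=\sup_t|b_i(t)|$. The $s$ largest $\beta_i$ have sum at most $\sqrt M$, so each of the others is at most $\sqrt M/s$. Therefore $\sum_{j\le s^2}|\beta|_{(j)}^2\le2M$.

Taking $\theta=0$ in \eqref{phi} gives $\sum_i\E g_i^2(\xi_i)\le M$. Since $\E|g_i(t+\xi_i)|\ge(|t|-\beta_i)_+$, Lemma~\ref{l1} yields
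$$
\sum_i\E(\kappa|\xi_i|-\beta_i)_+^2\le A_1^2M .
$$
Now $\kappa|\xi_i|\le\beta_i+(\kappa|\xi_i|-\beta_i)_+$, and Minkowski's inequality gives $\kappa\sqrt{\psi(s,d)}\le(\sqrt2+A_1)\sqrt M$. By Theorem~\ref{t3}, \eqref{t1l} holds with $c=2^{-10}\kappa^2(\sqrt2+A_1)^{-2}$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{t2}}

We show that $R^*(s,d)\ge(1-o(1))s^2\tau^2$. As in \cite{LNS}, two priors are built from the two parts of a signed measure. Here the measure is chosen so that its convolution with $f$ has compact support.

Fix $0<\epsilon<1/4$ and a $C^\infty$ probability density $h$ supported in $[-1,1]$. Put $a=\epsilon\tau$ and $\mu=(1-2\epsilon)\tau$, and note that $a\to\infty$. Define a real function $\eta_a$ by $\hat\eta_a(\omega)=\hat h(\omega)/\hat f(\omega/a)$. The function $\hat h$ is in the Schwartz class, and $\hat f'$ and $\hat f''$ are bounded. By \eqref{os} and dominated convergence, $\hat\eta_a\to\hat h$ in $L^2$ together with the first two derivatives. By Plancherel's theorem and the Cauchy--Schwarz inequality, $\int(1+|x|)|\eta_a-h|\,dx\to0$.

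Let $\rho=\eta_a(\cdot/a)/a$, with positive and negative parts $\rho_\pm$, and let $h_a=h(\cdot/a)/a$. Then
$$
\rho*f=h_a,\qquad Z:=\int|\rho|\to1,\qquad \int\rho_-\to0,\qquad \int|t\rho(t)|\,dt\le(1+o(1))a .
$$
Consider the probability measures
$$
\pi_\pm(dt)=\epsilon\,\delta_0(dt)+\frac{1-\epsilon}{Z}\big(\rho_+(t\mp\mu)+\rho_-(t\pm\mu)\big)\,dt .
$$
For $\tau$ large, $\int|t\mp\tau|\,\pi_\pm(dt)\le5\epsilon\tau$. The densities $p_\pm=\pi_\pm*f$ satisfy $p_\pm\ge\epsilon f>0$ and
$$
p_+-p_-=\frac{1-\epsilon}Z\big(h_a(\cdot-\mu)-h_a(\cdot+\mu)\big).
$$
This difference vanishes outside $\{|x|\le\tau-a\}$. On that set, unimodality gives $f\ge(\bar F(\tau-a)-\bar F(\tau))/(2a)$. Hence, by \eqref{rapid},
\begin{equation}\label{chi}
\int\frac{(p_+-p_-)^2}{f}\le\frac{C}{\bar F((1-\epsilon)\tau)-\bar F(\tau)}=o(d/s^2).
\end{equation}

Choose $s$ disjoint blocks of $n=\lfloor d/s\rfloor$ coordinates. Independently in each block, pick one coordinate uniformly and draw its value from $\pi_\pm$. Set all other coordinates to zero. This defines two priors on $B_0(s)$, and we write $\E_\pm$ for the joint expectations over $\theta$ and $y$. The observations in one block have density
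$$
\prod_{j=1}^nf(y_j)\cdot\frac1n\sum_{j=1}^n\frac{p_\pm(y_j)}{f(y_j)} .
$$
The last factor is at least $\epsilon$. So the chi-square divergence between the two block laws is at most $(\epsilon n)^{-1}\int(p_+-p_-)^2/f$, which is $o(1/s)$ by \eqref{chi}. Consequently, the total variation distance between the two laws of $y$ tends to zero.

For an estimator $\hat T$, put $\ell_\pm=\min(|\hat T\mp s\tau|,2s\tau)$. These variables are bounded by $2s\tau$ and satisfy $\ell_+^2+\ell_-^2\ge2s^2\tau^2$. Thus $\max_\pm\E_\pm\ell_\pm^2\ge(1-o(1))s^2\tau^2$, uniformly in $\hat T$. On the other hand,
$$
\ell_\pm\le|\hat T-L(\theta)|+\min(|L(\theta)\mp s\tau|,2s\tau),
$$
and the last term has second moment at most $2s\tau\cdot5\epsilon s\tau$ under $\E_\pm$. Therefore $\sqrt{R^*(s,d)}\ge(1-\sqrt{10\epsilon}-o(1))s\tau$. Since $\epsilon$ is arbitrary, the bound follows. \qed

\subsection{Proof of the lower bounds in Theorem~\ref{t4}}

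By Theorem~\ref{t3}, it suffices to bound \eqref{phibar} from below. Take $g$ with $b(0)=0$ for which the expression in braces in \eqref{phibar} has a finite value $M$. Set $w=\sqrt{M/s}$. Then, for all $t$,
$$
|b(t)|\le\sqrt M/s,\qquad \E|g(t+\xi_1)-t|\le w,\qquad \E|g(\xi_1)|\le\sqrt{M/d}.
$$
Let $F(z)=\E e^{z\xi_1}=\hat f(-iz)$. For $\re z>0$, integrate the identity $t+b(t)=\int g(x)f(x-t)\,dx$ against $e^{-zt}$ over $t>0$. Fubini's theorem gives
\begin{equation}\label{lap}
\frac1{|z|^2}\le\frac{\sqrt M}{s\re z}+\Big|\int g(x)u_z(x)\,dx\Big|,\qquad u_z(x)=e^{-zx}\int_{-\infty}^xe^{zx'}f(x')\,dx' .
\end{equation}
Note that $u_z(x)=0$ for $x\le-1$ and $u_z(x)=F(z)e^{-zx}$ for $x\ge1$.

\smallskip
\emph{Case (i).} Replacing $\xi$ by $-\xi$ if necessary, we have $F(z)=0$ for some $z$ with $\re z>0$. Then $u_z$ vanishes outside $(-1,1)$. Inside this interval,
$$
|u_z(x)|\le C\min\{\Pb(\xi_1\le x),\Pb(\xi_1\ge x)\}\le C'f(x)
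$$
under either shape assumption. So \eqref{lap} gives $1\le C\sqrt M\,(s^{-1}+d^{-1/2})$, that is, $M\ge c\min(s^2,d)$.

\smallskip
\emph{Case (iii).} Since $f$ is bounded below on $[-1,1]$, we have $\int_{t-1}^{t+1}|g(x)-t|\,dx\le Cw$ for all $t$. Using this with $t=0$ and $t=1$ on the interval $[0,1]$ shows that $w\ge c>0$. Hence $\int_t^{t+1}|g(x)-x|\,dx\le Cw$ for all $t$, with a larger $C$.

The number $m$ is finite by Lemma~\ref{l2} below. Let $\omega\ne0$ be a zero of $\hat f$ of multiplicity $m$, and take $z=\epsilon+i\omega$ with $0<\epsilon\le1$. Then $|F(z)|\le C\epsilon^m$, and $|u_z|\le Cf$ on $[-1,1]$. Moreover,
$$
\Big|\int_1^\infty g(x)e^{-zx}dx\Big|\le\Big|\int_1^\infty xe^{-zx}dx\Big|+\int_1^\infty|g(x)-x|e^{-\epsilon x}dx\le C+\frac{Cw}\epsilon\le\frac{C'w}\epsilon .
$$
Thus \eqref{lap} implies
$$
1\le C\sqrt M\Big(\frac1{s\epsilon}+\frac1{\sqrt d}+\frac{\epsilon^{m-1}}{\sqrt s}\Big).
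$$
The choice $\epsilon=s^{-1/(2m)}$ gives $M\ge c\min(s^{2-1/m},d)$. \qed

\section{Proofs of the upper bounds}\label{s:upper}

The upper bound of Theorem~\ref{t3} is the bias--variance decomposition for $\sum_ig_i(y_i)$.

\subsection{Proof of the upper bounds in Theorem~\ref{t1}}

Let the $f_i$ be even, and let $S$ be the support of $\theta\in B_0(s)$. The vectors $y$ and $\xi$ differ in at most $s$ coordinates, so
$$
|\xi|_{(3s^2)}\le|\xi|_{(s^2+2s)}\le\hat\tau\le|\xi|_{(s^2)} .
$$
Write
$$
\hat L-L(\theta)=\sum_{i\in S}\xi_i-\sum_{i\in S}\operatorname{sign}(y_i)\min(|y_i|,\hat\tau)+\sum_{i\notin S}\operatorname{sign}(\xi_i)(|\xi_i|-\hat\tau)_+ .
$$
The square of the second sum is at most $s^2|\xi|_{(s^2)}^2\le\sum_{j\le s^2}|\xi|_{(j)}^2$. Conditionally on $(\xi_i)_{i\in S}$ and $(|\xi_i|)_{i\notin S}$, the threshold $\hat\tau$ is fixed and the signs in the third sum are independent and uniform. Therefore
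\begin{equation}\label{three}
\big(\E_\theta(\hat L-L(\theta))^2\big)^{1/2}\le\Big(\sum_{i\in S}\E\xi_i^2\Big)^{1/2}+\psi(s,d)^{1/2}+\Big(\E\sum_{i=1}^d\big(|\xi_i|-|\xi|_{(3s^2)}\big)_+^2\Big)^{1/2}.
\end{equation}
The first term is at most $\psi^{1/2}$ and the last is at most $(3\psi)^{1/2}$. Since $(2+\sqrt3)^2<14$, we obtain \eqref{t1u}.

For general $f_i$, apply $\hat L$ to $y-\xi'$, where $\xi'$ is an independent copy of $\xi$, and average over $\xi'$. The errors $\xi_i-\xi_i'$ are symmetric, and their value of $\psi$ is at most four times the original one. By Jensen's inequality, $R^*(s,d)\le56\,\psi(s,d)$. \qed

\subsection{Proof of the upper bound in Theorem~\ref{t2}}

By \eqref{rapid}, $\bar F(2x)\le\bar F(x)/8$ for large $x$. Hence $\bar F(\lambda\tau)\le8\lambda^{-3}\bar F(\tau)$ for all $\lambda\ge1$ when $\tau$ is large. Dominated convergence gives
\begin{equation}\label{excess}
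d\,\E(|\xi_1|-\tau)_+^2=2s^2\tau^2\int_1^\infty(\lambda-1)\frac{\bar F(\lambda\tau)}{\bar F(\tau)}\,d\lambda=o(s^2\tau^2).
\end{equation}
By Minkowski's inequality, $\psi^{1/2}\le(1+o(1))s\tau$.

For fixed $0<\epsilon<1$, the number of $i$ with $|\xi_i|>(1-\epsilon)\tau$ is binomial, and its mean divided by $s^2$ tends to infinity. By Chebyshev's inequality, $|\xi|_{(3s^2)}>(1-\epsilon)\tau$ with probability tending to one. Thus $\E(\tau-|\xi|_{(3s^2)})_+^2=o(\tau^2)$. The square of the last term in \eqref{three} is therefore at most
$$
2d\,\E(|\xi_1|-\tau)_+^2+6s^2\,\E(\tau-|\xi|_{(3s^2)})_+^2=o(s^2\tau^2).
$$
The first term in \eqref{three} is $O(\sqrt s)=o(s\tau)$. We conclude that
$$
\sqrt{R^*(s,d)}\le\sup_{\theta\in B_0(s)}\big(\E_\theta(\hat L-L(\theta))^2\big)^{1/2}\le\psi^{1/2}+o(s\tau)\le(1+o(1))s\tau .
$$
Together with the lower bound, this proves all the equivalences. \qed

\subsection{Proof of the upper bounds in Theorem~\ref{t4}}

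Theorem~\ref{t1} gives $R^*(s,d)\le56\min(s^2,d)$. This settles (i) and the bound $Cd$ in (iii).

For the rest, put $k(x)=f(1-x)$ and
$$
K(z)=\int_0^2e^{-zx}k(x)\,dx=e^{-z}\hat f(-iz).
$$
In cases (ii) and (iii), all zeros of $K$ lie on the imaginary axis. We look for a function $\gamma$, vanishing on $(-\infty,0)$, such that
\begin{equation}\label{goal}
|k*\gamma(t)-t|\le\beta,\qquad \int_0^2(\gamma(t-x)-t)^2k(x)\,dx\le w^2\qquad\text{for all }t\ge0 .
\end{equation}
Given $\gamma$, set $g(x)=\gamma(x-1)$ for $x\ge-1$. Then $g=0$ on $(-1,1)$, and $\E g(t+\xi_1)=k*\gamma(t)$ for $t\ge0$. For $x<-1$, set $g(x)=-\tilde\gamma(-x-1)$, where $\tilde\gamma$ solves the same problem for $-\xi_1$. Since $b(0)=v(0)=0$, we get, for all $d$,
\begin{equation}\label{goal2}
R^*(s,d)\le s^2\beta^2+sw^2 .
\end{equation}

\smallskip
\emph{Case (ii).} The function $K$ is entire, and in the half-plane $\re z>0$ it is bounded by one and has no zeros. By the canonical factorization \cite[Chapter II]{Garnett}, $\log|K(i\omega)|$ is integrable against $d\omega/(1+\omega^2)$, and $\log|K(z)|$ equals its Poisson integral minus $a\re z$, for some $a\ge0$. For $x,\eta>0$ we have $K(x)\ge e^{-\eta x}\Pb(\xi_1\ge1-\eta)$, and this probability is positive. Hence $a=0$.

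For $\Lambda>1$, define the even function $u(\omega)=\log^+\big(1/(\Lambda|K(i\omega)|)\big)$, and set
$$
H(z)=\exp\Big(-\frac1\pi\int_\RR\frac{z\,u(\omega)}{z^2+\omega^2}\,d\omega\Big),\qquad \Delta=\frac1\pi\int_\RR\frac{u(\omega)}{\omega^2}\,d\omega .
$$
Then $\log|H|$ is the Poisson integral of $-u$, so $|H|\le\min(1,\Lambda|K|)$ for $\re z>0$. Since $u$ vanishes near $0$, the function $H$ is analytic near $0$, with $H(0)=1$ and $H'(0)=-\Delta$. By dominated convergence, $\Delta\to0$ as $\Lambda\to\infty$.

For a suitable real $c_0$, the function
$$
\frac{H(z)}{z^2K(z)}-\frac1{z^2}-\frac{c_0}{z(1+z)}
$$
is regular at $0$ and is $O((1+|z|)^{-2})$ in the half-plane. It is therefore the Laplace transform of a bounded function. So $H/(z^2K)$ is the Laplace transform of a real function $\gamma$ with $\sup_{t\ge0}|\gamma(t)-t|<\infty$. This gives the second condition in \eqref{goal}, with a finite $w$ depending on $\Lambda$.

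Let $U(\omega)=\re(1-H(i\omega))$, which is even and non-negative. The Poisson formula for the bounded function $1-H$ reads
$$
\frac{1-H(z)}z=\frac1\pi\int_\RR\frac{U(\omega)}{z^2+\omega^2}\,d\omega .
$$
Letting $z\downarrow0$ gives $\pi^{-1}\int U(\omega)\omega^{-2}d\omega=\Delta$. The continuous function $t-k*\gamma(t)$ has Laplace transform $(1-H(z))/z^2$. Hence
$$
t-k*\gamma(t)=\frac1\pi\int_\RR U(\omega)\frac{1-\cos\omega t}{\omega^2}\,d\omega\in[0,2\Delta].
$$
Thus \eqref{goal} can be achieved with arbitrarily small $\beta$ and finite $w$. The same holds for $-\xi_1$, and (ii) follows from \eqref{goal2}.

\smallskip
\emph{Case (iii).} We start from the exact solution of $k*\gamma_0(t)=t$, which is described in the next lemma. Its proof is in the Appendix.

\begin{lemma}\label{l2}
Under the assumptions of Theorem~\ref{t4}(iii), $K$ has infinitely many zeros, and all but finitely many are simple. There is a real function $\gamma_0$, vanishing on $(-\infty,0)$, such that for $t\ge0$
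$$
k*\gamma_0(t)=t,\qquad \gamma_0(t)=t+\chi(t)+\sum_{j\in J}p_j(t)e^{i\omega_jt}.
$$
Here $\sup_{t\ge0}\int_t^{t+1}\chi^2<\infty$, the points $i\omega_j$, $j\in J$, are the multiple zeros of $K$, and $p_j$ is a polynomial of degree less than the multiplicity $m_j$ of $i\omega_j$.
\end{lemma}

We damp the growing terms. For $0<\epsilon\le1$ and $t\ge0$, let
$$
\gamma(t)=t+\chi(t)+e^{-\epsilon t}\sum_{j\in J}p_j(t)e^{i\omega_jt}.
$$
Since $k$ is bounded, the second condition in \eqref{goal} holds with $w=C\epsilon^{1-m}$.

The bias equals $k*(\gamma-\gamma_0)$. On $[0,2]$ it is $O(\epsilon)$, because $\gamma-\gamma_0$ is $O(\epsilon)$ there. For $t\ge2$ and $l<m_j$,
$$
\int_0^2(t-x)^le^{z(t-x)}k(x)\,dx=\sum_{n=0}^l\binom lnK^{(n)}(z)\,t^{l-n}e^{zt}.
$$
At $z=i\omega_j$ this vanishes. At $z=i\omega_j-\epsilon$, each term is bounded by
$$
C\epsilon^{m_j-n}t^{l-n}e^{-\epsilon t}\le C'\epsilon^{m_j-l}\le C'\epsilon .
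$$
So \eqref{goal} holds with $\beta=C\epsilon$. Taking $\epsilon=s^{-1/(2m)}$ in \eqref{goal2} gives $R^*(s,d)\le Cs^{2-1/m}$. \qed

\section{Appendix: Auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{l1}]
Split $G(t)=\int|g(x)|f(x-t)\,dx$ as $G_1(t)+G_2(t)$, where $G_1$ is the integral over the interval $J_t$ with endpoints $0$ and $t/\kappa$.

If $x\notin J_t$, then $x-t$ has the sign of $x$ and $|x-t|\ge(1-\kappa)|x|$. So $f(x-t)\le f((1-\kappa)x)$. The Cauchy--Schwarz inequality and \eqref{D} give $G_2^2(t)\le A\,\E g^2(\xi)$ for all $t$.

If $x$ is interior to $J_t$, then $f(t/\kappa)\le f(x)$. By Jensen's inequality,
$$
\E G_1^2(\kappa\xi)\le\frac1\kappa\int\!\!\int_{J_t}g^2(x)f(x-t)f(t/\kappa)\,dx\,dt\le\frac1\kappa\,\E g^2(\xi).
$$
Minkowski's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
Since $k(0)=k(2)=f(1)>0$, integration by parts gives
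$$
zK(z)=f(1)(1-e^{-2z})+\int_0^2k'(x)e^{-zx}dx .
$$
Approximating $k'$ in $L^1$ by step functions shows that the integral is $o(1+|e^{-2z}|)$ as $|z|\to\infty$. Outside the open unit discs centered at the points $i\pi n$, $n\in\mathbb Z$, we have $|1-e^{-2z}|\ge c(1+|e^{-2z}|)$. Hence $|zK(z)|\ge c'>0$ outside these discs for large $|z|$. By Rouch\'e's theorem, each disc with large $|n|$ contains exactly one zero of $K$, and this zero is simple. Integrating over the boundary of the disc shows that the residue of $1/(z^2K(z))$ at this zero is $O(1/|n|)$.

On the circles $|z|=\pi(n+1/2)$, the function $1/(z^2K(z))$ is $O(1/n)$. By Cauchy's theorem it equals the sum of its principal parts:
$$
\frac1{z^2K(z)}=\frac1{z^2}+\frac{c_0}z+\sum_{\omega}\frac{c_\omega}{z-i\omega}+\sum_{j\in J}P_j(z).
$$
Here $i\omega$ runs over the simple zeros, and $P_j$ is the principal part at $i\omega_j$. Each $P_j$ is the Laplace transform of a function $p_j(t)e^{i\omega_jt}$ with $\deg p_j<m_j$.

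The frequencies $\omega$ are real and uniformly separated, and $\sum|c_\omega|^2<\infty$. For uniformly separated real frequencies, Ingham's inequality \cite{Ingham} states that $\int_t^{t+1}|\sum a_\omega e^{i\omega x}|^2dx\le C\sum|a_\omega|^2$, with $C$ independent of $t$ and of the coefficients. So the series $\chi(t)=c_0+\sum c_\omega e^{i\omega t}$ converges in $L^2$ uniformly over unit intervals, and its Laplace transform can be computed term by term. It is real by conjugate symmetry.

The resulting function $\gamma_0$ has Laplace transform $1/(z^2K(z))$. Hence the continuous function $k*\gamma_0$ has Laplace transform $z^{-2}$, and it equals $t$ for $t\ge0$.
\end{proof}

\end{document}
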